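# A Short Proof of Square-Root Regret for Joint Pricing and Inventory Control with Nonparametric Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm prices and replenishes a non-perishable product over $T$ periods and backlogs unmet demand. It knows neither the demand curve nor the distribution of the demand error. Chen, Chao and Ahn (2019) proved that their data-driven algorithm for this problem is consistent and has average regret $O(T^{-1/2})$. We give a short, self-contained proof of both results for the same algorithm. It rests on one sample-path inequality: the estimated profit function is accurate to second order near the price at which the data were collected. The regret bound then needs only one probabilistic estimate, the variance of an empirical distribution function. The proof drops the original Lipschitz assumption on sample-based optimizers, gives almost sure convergence, and allows a wider range of growth rates for the stage lengths. An example shows that some limit on this growth rate, which the original proof also imposes, is necessary.

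**Keywords:** dynamic pricing, inventory control, demand learning, regret, sample-path analysis.

## 1 Introduction

A firm that launches a product must often set prices and inventory levels before it knows how customers respond to price or how variable their demand is. The complete-information problem with backlogging was studied by Federgruen and Heching (1999). Chen, Chao and Ahn (2019), henceforth CCA, designed a nonparametric learning algorithm for it, called DDA. The algorithm works in stages of geometrically growing length. In each stage it tests two nearby prices, fits a line to log-demand, and optimizes a proxy profit function built from the line and the residuals. CCA show that the decisions converge to the optimal ones and that the average regret is $O(T^{-1/2})$, with no logarithmic factor. This matches the lower bound of Keskin and Zeevi (2014) for pricing alone. We give a simpler proof of these results.

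**Positioning of this paper.** DDA builds on Besbes and Zeevi (2015), who showed for pure pricing that repeatedly optimizing a locally fitted linear model leads to the optimal price. Later work on joint pricing and inventory learning treats discrete items (Katehakis et al. 2020), lost sales (Chen et al. 2021, 2024), fixed ordering costs (Chen et al. 2022), and contextual demand (Han et al. 2026). Those papers analyze other algorithms in other models. For the newsvendor problem without pricing, Lyu et al. (2024) and Chen and Ma (2024) give unified analyses of sample average approximation. We know of no proof of CCA's theorems other than the original one.

**Challenges and contributions.** The proxy profit differs from the true profit in three ways: it uses a line in place of a curve, a sample average in place of an expectation, and dependent residuals in place of the true errors. CCA pass through three bridging problems and compare their optimizers. This requires tail bounds for empirical quantiles and newsvendor costs, as well as an assumption that the optimizers of a sample-based problem are Lipschitz in its data. Three observations let us avoid these steps.

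1. *The proxy error is small where it matters.* In a stage of length $I$, the fitted slope has error of order $I^{-1/4}$. However, this error enters the proxy multiplied by the distance from the current price. All other estimation errors have order $I^{-1/2}$. One inequality (Proposition 1) records this, and it replaces the Lipschitz assumption.
2. *Inventory targets need no separate estimate.* A target that maximizes the proxy loses at most twice the proxy error. We therefore never analyze an empirical quantile.
3. *No tail bounds are needed.* A single random variable measures the noise in a stage, and our recursion holds on every sample path. When the noise is large, the recursion holds because prices are bounded.

**Approaches taken from earlier work.** The algorithm and the two main statements are CCA's. The idea that optimizing the tangent model contracts prices toward the optimum is due to Besbes and Zeevi (2015). CCA adapted it to this setting, and Lemma 1 reproves it. CCA also use quadratic growth in comparing two of their bridging problems, and use long stages to clear excess stock.

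The other tools are standard. They are the stocking factor (Petruzzi and Dada 1999), the stability of optimizers under quadratic growth (Bonnans and Shapiro 2000), and the variance bound for the one-dimensional Wasserstein distance (Bobkov and Ledoux 2019). Treating an iteration as a contraction plus sampling error is familiar from Balakrishnan et al. (2017) and Perdomo et al. (2020). We prove everything we use from these sources.

**Organization of this paper.** Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 contains the complete proofs, and Section 5 concludes. Appendix A shows that the growth rate must be restricted. Like CCA, we treat multiplicative demand in the main text; Appendix B covers additive demand.

## 2 Problem Formulation and Learning Algorithm

Period $t$ starts with inventory $x_t$, where $x_1=0$. The firm chooses a price $p_t\in\mathcal P=[p^l,p^h]$ and raises its inventory to a level $y_t\ge x_t$ in $\mathcal Y=[y^l,y^h]$. Here $p^l<p^h$ and $y^h\ge0$. Demand is $\tilde D_t=\tilde\lambda(p_t)\tilde\epsilon_t$, and $x_{t+1}=y_t-\tilde D_t$. The function $\tilde\lambda$ is positive and strictly decreasing. The errors $\tilde\epsilon_t$ are i.i.d. with values in $[l,u]$, where $l>0$. Neither $\tilde\lambda$ nor the error distribution is known.

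Taking logarithms, write
$$D_t=\log\tilde D_t=\lambda(p_t)+\epsilon_t ,$$
and let $\epsilon$ be a generic copy of $\epsilon_t=\log\tilde\epsilon_t$. After moving a constant into $\lambda$, we may assume $\mathbb E\epsilon=0$.

Let $h,b\ge0$ be the unit holding and backlog costs. The profit in a period with log-demand $s$ is
$$g(p,y,s)=pe^s-h(y-e^s)^+-b(e^s-y)^+ .$$
On any bounded interval, $g$ is Lipschitz in $s$, uniformly over $(p,y)\in\mathcal P\times\mathcal Y$.

**Clairvoyant's problem.** Define
$$G(p,y)=\mathbb E\,g(p,y,\lambda(p)+\epsilon),\qquad Q(p)=\max_{y\in\mathcal Y}G(p,y).$$
A firm with complete information uses a maximizer $(p^*,y^*)$ of $G$ over $\mathcal P\times\mathcal Y$ in every period.

**Learning algorithm.** The inputs of DDA are $v>1$, $I_0>0$, $0<\rho\le2^{-3/4}(p^h-p^l)I_0^{1/4}$, a price $\hat p_1\in\mathcal P$, and targets $\hat y_{1,1},\hat y_{1,2}\in\mathcal Y$. For $i\ge1$, put
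$$I_i=\lceil I_0v^i\rceil,\qquad \delta_i=\rho(2I_{i-1})^{-1/4}.$$
Stage $i$ consists of two consecutive blocks $S_{i,1}$ and $S_{i,2}$ of $I_i$ periods each. The first block uses the price $\hat p_{i,1}=\hat p_i$. The second uses $\hat p_{i,2}=\hat p_i+\delta_i$ if this lies in $\mathcal P$, and $\hat p_{i,2}=\hat p_i-\delta_i$ otherwise. Since $\delta_i\le(p^h-p^l)/2$, both prices are feasible. Each stage has three steps.

*Step 1 (decisions).* For $t\in S_{i,j}$, set $p_t=\hat p_{i,j}$ and $y_t=\max\{\hat y_{i,j},x_t\}$.

*Step 2 (estimation).* Fit the least-squares line $\hat\alpha_{i+1}-\hat\beta_{i+1}p$ to the stage's observations $(p_t,D_t)$. Let $\eta_t$ be $D_t$ minus the average log-demand in its block.

*Step 3 (optimization).* Form the proxy
$$G^{DD}_{i+1}(p,y)=\frac1{2I_i}\sum_{t\in S_{i,1}\cup S_{i,2}}g\big(p,y,\hat\alpha_{i+1}-\hat\beta_{i+1}p+\eta_t\big).$$
If $\hat\beta_{i+1}>0$, let $(\hat p_{i+1},\hat y_{i+1,1})$ maximize it over $\mathcal P\times\mathcal Y$. Otherwise take the center of this rectangle. In both cases, let $\hat y_{i+1,2}$ maximize $G^{DD}_{i+1}(\hat p_{i+1,2},\cdot)$ over $\mathcal Y$.

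Ties may be broken by any measurable rule. Since demand is nonnegative, induction gives $y_t\in\mathcal Y$ for all $t$.

**Performance metrics.** We study the convergence of $(p_t,y_t)$ and the average regret
$$R(DDA,T)=G(p^*,y^*)-\frac1T\,\mathbb E\sum_{t=1}^TG(p_t,y_t).$$

## 3 Main Results

We use one auxiliary problem, obtained by replacing $\lambda$ with its tangent at a price $q\in\mathcal P$. It is an instance of CCA's bridging problem B1. Define
$$\lambda_q(p)=\lambda(q)+\lambda'(q)(p-q),\qquad G_q(p,y)=\mathbb E\,g(p,y,\lambda_q(p)+\epsilon),\qquad Q_q(p)=\max_{y\in\mathcal Y}G_q(p,y).$$
Let $\bar z$ minimize $L(z)=h\mathbb E(z-e^\epsilon)^++b\mathbb E(e^\epsilon-z)^+$, and put $\mu=\mathbb Ee^\epsilon$ and $\kappa=L(\bar z)/\mu$. Then
$$G_q(p,y)=e^{\lambda_q(p)}\Big(\mu p-L\big(ye^{-\lambda_q(p)}\big)\Big).$$
Without constraints, the level $\bar ze^{\lambda_q(p)}$ is therefore optimal at price $p$, and it earns $\mu(p-\kappa)e^{\lambda_q(p)}$. When $\lambda'(q)<0$, the best price is
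$$\Phi(q)=\kappa+\frac1{|\lambda'(q)|}.$$

**Assumption A.**

(a) The function $\lambda$ is twice differentiable on $\mathcal P$, with $\lambda'<0$ and $|\lambda''|<(\lambda')^2$.

(b) For all $p,q\in\mathcal P$, we have $\Phi(q)\in\mathcal P$ and $\bar ze^{\lambda_q(p)}\in\mathcal Y$.

CCA's Assumption 1 implies Assumption A. Part (a) follows from their conditions (ii) and (v), because $\tilde\lambda''\tilde\lambda/(\tilde\lambda')^2=1+\lambda''/(\lambda')^2$. Part (b) is the requirement in their condition (viii) that the unconstrained solutions of B1 be feasible. We do not use their conditions (i), (iii), (iv) or (vii). Their density condition (vi) makes $\bar z$, and hence $y^*$, unique when $h,b>0$. We need only this uniqueness, and only for Theorem 1.

**Theorem 1 (Policy Convergence).** *Suppose that Assumption A holds and that $y^*$ is unique. For every $v>1$, the decisions of DDA satisfy $(p_t,y_t)\to(p^*,y^*)$ almost surely.*

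Lemma 1 will show that $p^*$ is unique and that
$$\gamma:=\sup_{q\in\mathcal P,\ q\ne p^*}\frac{|\Phi(q)-p^*|}{|q-p^*|}<1 .$$

**Theorem 2 (Regret Convergence Rate).** *Suppose that Assumption A holds. For every $v>1$, $R(DDA,T)\to0$. If $\gamma^4v<1$, there is a constant $C$ such that*
$$R(DDA,T)\le C\,T^{-1/2}\qquad\text{for all }T\ge1 .$$

**Remark 1.** CCA do not display a condition on $v$ in their theorems, but their proof imposes one. In proving convergence of prices in their Appendix A, they choose $v$ so that $\frac12(1+\gamma_0^2)\sqrt v<1$, where $\gamma_0=\max_{\mathcal P}|\Phi'|<1$. Since $\gamma^2\le\gamma_0^2<\frac12(1+\gamma_0^2)$, Theorem 2 covers a strictly larger range of $v$. For example, exponential demand has $\gamma=\gamma_0=0$, so Theorem 2 allows every $v>1$, while the original proof requires $v<4$. Appendix A shows that the rate is false if $v$ is unrestricted.

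## 4 Proofs

The positive constants $c$ and $K$ depend only on $\lambda,h,b,\mathcal P,\mathcal Y$ and the law of $\epsilon$. The constant $C$ may also depend on $v,\rho,I_0$. All three may change from line to line. We write $\|X\|=(\mathbb EX^2)^{1/2}$ and
$$\Delta_i=|\hat p_i-p^*|.$$
By Assumption A(a) and compactness, $|\lambda'|$ lies between two positive constants, and $\lambda''$ is bounded.

### 4.1 Proof of Theorem 1: Convergence of Prices

We begin with the deterministic problems.

**Lemma 1.** *The optimal price $p^*$ is unique, $\Phi(p^*)=p^*$, and $\gamma<1$. For all $p,q\in\mathcal P$,*
$$Q_q(\Phi(q))-Q_q(p)\ge c\,(p-\Phi(q))^2, \tag{1}$$
$$c\,(p-p^*)^2\le Q(p^*)-Q(p)\le K(p-p^*)^2. \tag{2}$$

*Proof.* The continuous map $\Phi$ sends $\mathcal P$ into itself, so it has a fixed point $p^\circ$. Also $|\Phi'|=|\lambda''|/(\lambda')^2<1$. Give the quotient $|\Phi(q)-p^\circ|/|q-p^\circ|$ the value $|\Phi'(p^\circ)|$ at $q=p^\circ$. It is then continuous on $\mathcal P$, and it is less than one by the mean value theorem. Hence its maximum $\gamma^\circ$ is less than one.

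By Assumption A(b), $Q_q(p)=\mu(p-\kappa)e^{\lambda_q(p)}$ and $Q(p)=Q_p(p)=\mu(p-\kappa)e^{\lambda(p)}$. Thus
$$Q_q'(p)=\mu|\lambda'(q)|e^{\lambda_q(p)}\,\big(\Phi(q)-p\big),\qquad Q'(p)=\mu|\lambda'(p)|e^{\lambda(p)}\,\big(\Phi(p)-p\big).$$
In each formula, the factor before the last parenthesis lies between two positive constants. Integrating the first formula gives (1). In the second, $\Phi(p)-p$ equals $p^\circ-p$ times a number in $[1-\gamma^\circ,1+\gamma^\circ]$. Integrating gives (2) with $p^\circ$ in place of $p^*$. Therefore $p^*=p^\circ$ and $\gamma=\gamma^\circ$. ∎

**The noise in a stage.** Let $J=[\log l,\log u]$, and let $\ell$ be its length. Let $H$ be the distribution function of $\epsilon$, and let $H_{i,j}$ be the empirical distribution function of the true errors $\epsilon_t$, $t\in S_{i,j}$. Define
$$w_{i,j}=\int_J|H_{i,j}(s)-H(s)|\,ds,\qquad N_i=\delta_i+\frac{w_{i,1}+w_{i,2}}{\delta_i}.$$
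Each of the two summands is at most $N_i$, so their product satisfies
$$w_{i,1}+w_{i,2}\le N_i^2. \tag{3}$$
If $\phi$ is $M$-Lipschitz on $J$, integration by parts gives
$$\Big|\frac1{I_i}\sum_{t\in S_{i,j}}\phi(\epsilon_t)-\mathbb E\phi(\epsilon)\Big|=\Big|\int_J\phi'(s)\big(H_{i,j}(s)-H(s)\big)\,ds\Big|\le Mw_{i,j}. \tag{4}$$

The next lemma is the only probabilistic estimate in Section 4.

**Lemma 2.** *We have $\|N_i\|\le(\rho+2\ell/\rho)(I_0v^{i-1})^{-1/4}$, and $N_i\to0$ almost surely.*

*Proof.* The variable $H_{i,j}(s)$ is an average of $I_i$ independent indicators with mean $H(s)$, so its variance is at most $1/(4I_i)$. The Cauchy–Schwarz inequality gives $\mathbb Ew_{i,j}^2\le\ell^2/(4I_i)$. Hence $\|N_i\|\le\delta_i+\ell/(\delta_i\sqrt{I_i})$, and the stated bound follows from $I_i\ge I_{i-1}\ge I_0v^{i-1}$. In particular $\mathbb E\sum_iN_i^2<\infty$, so $N_i\to0$ almost surely. ∎

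**The error of the proxy.** The following inequality is the main step.

**Proposition 1.** *There is a constant $\nu\in(0,1]$, depending only on $\lambda$ and $\mathcal P$, such that whenever $N_i\le\nu$, we have $\hat\beta_{i+1}>0$ and*
$$\big|G^{DD}_{i+1}(p,y)-G_{\hat p_i}(p,y)\big|\le KN_i\big(N_i+|p-\hat p_i|\big)\qquad\text{for all }(p,y)\in\mathcal P\times\mathcal Y. \tag{5}$$

*Proof.* Write $q=\hat p_i$, and let $B_j$ be the average of $\epsilon_t$ over $S_{i,j}$. Then $\eta_t=\epsilon_t-B_j$ for $t\in S_{i,j}$, and $|B_j|\le w_{i,j}$ by (4).

Only two prices are used, so the least-squares line passes through both points $(\hat p_{i,j},\lambda(\hat p_{i,j})+B_j)$. Its value at $q$ is thus $\lambda(q)+B_1$. By Taylor's theorem, its slope satisfies
$$|\hat\beta_{i+1}+\lambda'(q)|\le K\delta_i+|B_2-B_1|/\delta_i\le KN_i .$$
Since $-\lambda'$ is bounded below by a positive constant, $\hat\beta_{i+1}>0$ if $\nu$ is small enough. For $t\in S_{i,j}$,
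$$\big(\hat\alpha_{i+1}-\hat\beta_{i+1}p+\eta_t\big)-\big(\lambda_q(p)+\epsilon_t\big)=B_1-B_j-\big(\hat\beta_{i+1}+\lambda'(q)\big)(p-q).$$
By (3), this difference is at most $N_i^2+KN_i|p-q|$ in absolute value.

Because $N_i\le1$, both log-demands on the left lie in a fixed bounded interval, on which $g$ is Lipschitz. Replacing the first by the second in each term of $G^{DD}_{i+1}(p,y)$ therefore changes it by at most $KN_i(N_i+|p-q|)$. The result is
$$\frac1{2I_i}\sum_{t\in S_{i,1}\cup S_{i,2}}g(p,y,\lambda_q(p)+\epsilon_t),$$
which is within $KN_i^2$ of $G_q(p,y)$ by (4) and (3). ∎

**The price update.** Combining (5) with quadratic growth shows that DDA nearly applies $\Phi$ in each stage.

**Proposition 2.** *For every $\sigma\in(0,1]$ and $i\ge1$, on every sample path,*
$$|\hat p_{i+1}-\Phi(\hat p_i)|\le\sigma\Delta_i+KN_i/\sigma. \tag{6}$$

*Proof.* Write $q=\hat p_i$ and $a=|\hat p_{i+1}-\Phi(q)|$. If $N_i>\nu$, then $a\le(p^h-p^l)N_i/\nu$, which gives (6).

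Suppose $N_i\le\nu$. Then $\hat p_{i+1}$ maximizes $\max_{y\in\mathcal Y}G^{DD}_{i+1}(p,y)$ over $\mathcal P$. By (5), this function of $p$ is within $KN_i(N_i+|p-q|)$ of $Q_q(p)$. Comparing $\hat p_{i+1}$ with the feasible price $\Phi(q)$ and using (1), we obtain
$$ca^2\le Q_q(\Phi(q))-Q_q(\hat p_{i+1})\le KN_i\big(2N_i+|\Phi(q)-q|+|\hat p_{i+1}-q|\big).$$
Now $|\Phi(q)-q|\le2\Delta_i$ and $|\hat p_{i+1}-q|\le a+2\Delta_i$. Hence
$$a^2\le KN_i(N_i+\Delta_i+a).$$
If $a\le\sigma(N_i+\Delta_i)$, then (6) holds. Otherwise $N_i+\Delta_i+a\le2a/\sigma$, so $a\le2KN_i/\sigma$, and (6) holds again. ∎

By (6) and the definition of $\gamma$,
$$\Delta_{i+1}\le(\gamma+\sigma)\Delta_i+KN_i/\sigma. \tag{7}$$
Choose $\sigma<1-\gamma$. The sequence $\Delta_i$ is bounded and $N_i\to0$ almost surely, so taking upper limits in (7) gives $\Delta_i\to0$ almost surely. Since $\delta_i\to0$, it follows that $p_t\to p^*$ almost surely.

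### 4.2 Proof of Theorem 1: Convergence of Inventory Levels

**Convergence of the targets.** The loss in a period of block $S_{i,j}$ in which inventory equals its target is
$$r_{i,j}=G(p^*,y^*)-G(\hat p_{i,j},\hat y_{i,j})\in[0,K].$$

**Proposition 3.** *For $i\ge1$ and $j=1,2$, on every sample path, $r_{i+1,j}\le K(\Delta_i+N_i)^2$.*

*Proof.* If $N_i>\nu$, the claim holds because $r_{i+1,j}$ is bounded. Suppose $N_i\le\nu$, and write $q=\hat p_i$ and $p=\hat p_{i+1,j}$. By (6) with $\sigma=1$, and because $\delta_{i+1}\le\delta_i\le N_i$, both $|p-p^*|$ and $|p-q|$ are at most $K(\Delta_i+N_i)$.

Taylor's theorem gives $|\lambda(p)-\lambda_q(p)|\le K(p-q)^2$. Since $g$ is Lipschitz, $|G(p,y)-G_q(p,y)|\le K(p-q)^2$ for all $y\in\mathcal Y$. Together with (5), this yields
$$\max_{y\in\mathcal Y}\big|G^{DD}_{i+1}(p,y)-G(p,y)\big|\le K(\Delta_i+N_i)^2 .$$
The target $\hat y_{i+1,j}$ maximizes $G^{DD}_{i+1}(p,\cdot)$, so $Q(p)-G(p,\hat y_{i+1,j})$ is at most twice this bound. Adding the upper bound on $Q(p^*)-Q(p)$ from (2) proves the claim. ∎

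Thus $r_{i,j}\to0$ almost surely. Under the hypotheses of Theorem 1, the continuous function $G$ has a unique maximizer on the compact set $\mathcal P\times\mathcal Y$. Hence $\hat y_{i,j}\to y^*$ almost surely for $j=1,2$.

**Inventory carried over.** Demand is always at least $d=l\tilde\lambda(p^h)>0$. If $t$ and $t+1$ belong to a block with target $\hat y$, then
$$y_{t+1}-\hat y=(y_t-\hat y-\tilde D_t)^+\le(y_t-\hat y-d)^+ . \tag{8}$$
So $y_t$ equals the target except possibly in the first $\lceil(y^h-y^l)/d\rceil$ periods of each block. In particular, all but finitely many blocks end on target. After such a block, $y_t$ stays between the new target and the larger of the old and new targets throughout the next block. The targets converge to $y^*$ almost surely, and therefore so does $y_t$. This proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

Let $n$ be the stage containing period $T$. If $n\ge2$, then $T\ge I_{n-1}\ge I_0v^{n-1}$. Hence $v^n\le CT$ in all cases. Also $I_i\le Cv^i$. By (8), each block has a bounded number of off-target periods, and each such period loses at most $K$. Therefore
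$$T\,R(DDA,T)\le Kn+C\sum_{i=1}^nv^i\,\mathbb E[r_{i,1}+r_{i,2}]. \tag{9}$$
The convergence $r_{i,j}\to0$ did not use uniqueness of $y^*$. By bounded convergence, $\mathbb Er_{i,j}\to0$, so the right side of (9) is $o(v^n)=o(T)$. This proves the first assertion.

Now suppose $\gamma^4v<1$, and choose $\sigma>0$ with $(\gamma+\sigma)v^{1/4}<1$. By (7), the triangle inequality and Lemma 2, the numbers $a_i=v^{i/4}\|\Delta_i\|$ satisfy
$$a_{i+1}\le(\gamma+\sigma)v^{1/4}a_i+C.$$
They are therefore bounded. Proposition 3 and Lemma 2 now give $\mathbb Er_{i,j}\le Cv^{-i/2}$, where the case $i=1$ holds by boundedness. Substituting in (9),
$$T\,R(DDA,T)\le Kn+C\sum_{i=1}^nv^{i/2}\le Cv^{n/2}\le C\sqrt T .$$
This proves Theorem 2. ∎

## 5 Conclusion

The consistency of DDA and its $O(T^{-1/2})$ regret follow from the contraction of the tangent price map and the local error bound (5). That bound handles the fitted line, the dependent residuals and the sample average together, and it controls both the next price and the cost of the next inventory target. The argument uses bounded errors, as do CCA's main theorems. We have not treated the modified algorithm that they propose for unbounded errors.

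## Appendix A: The Growth Rate Must Be Restricted

This appendix supports Remark 1 and is not needed for Theorems 1 and 2. If the stages grow too fast, there are too few price updates to remove the initial error.

**Proposition A1.** *For every $v>1$ and all $h,b\ge0$, there are an instance satisfying Assumption A and admissible inputs of DDA for which*
$$\limsup_{T\to\infty}\sqrt T\,R(DDA,T)=\infty .$$

*Proof.* Take $1<m<v^{1/4}$ and $\tilde\lambda(p)=k(1+p)^{-m}$, and let $\epsilon$ be uniform on $[-1,1]$. Then $\lambda''/(\lambda')^2=1/m$ and
$$\Phi(q)-p^*=\frac{q-p^*}m,\qquad\text{where } p^*=\frac{1+m\kappa}{m-1}.$$
Let $\mathcal P=[p^*/2,2p^*]$ and $k>(1+2p^*)^m$. Choose $\bar z\in[1/e,e]$ and $\mathcal Y=[0,y^h]$, with $y^h$ large enough for Assumption A(b). Fix $\rho>0$ and $\hat p_1\ne p^*$.

Choose $\sigma>0$ with $\theta:=1/m-\sigma>v^{-1/4}$. By (6), $\Delta_{i+1}\ge\theta\Delta_i-KN_i/\sigma$. Iterating and taking expectations,
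$$\mathbb E\Delta_n\ge\theta^{n-1}\Big(\Delta_1-\frac K\sigma\sum_{i\ge1}\theta^{-i}\,\mathbb EN_i\Big).$$
By Lemma 2, the series converges and its sum tends to zero as $I_0\to\infty$. The constant $K$ does not depend on $I_0$. So we can fix $I_0$ large enough that $\rho$ is admissible and $\mathbb E\Delta_n\ge\theta^{n-1}\Delta_1/2$ for all $n$.

Let $T_n$ be the last period of stage $n$, so that $T_n\le Cv^n$. Every period has nonnegative loss, and by (2) each period of $S_{n,1}$ loses at least $c\Delta_n^2$. Therefore
$$\sqrt{T_n}\,R(DDA,T_n)\ge\frac{cI_n(\mathbb E\Delta_n)^2}{\sqrt{T_n}}\ge\frac{\Delta_1^2}{C}\big(\theta^2\sqrt v\big)^n\to\infty. \qquad ∎$$

These instances also satisfy conditions (i)–(vi) and (viii) of CCA's Assumption 1. Indeed, the revenue $k^{1/m}d^{1-1/m}-d$ is concave in the demand rate $d$, the functions $\lambda$ and $Q$ are smooth, $\lambda>0$ on $\mathcal P$, and $\tilde\epsilon$ has density $1/(2x)$ on $[1/e,e]$.

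We verify their remaining condition (vii) only for $h=b=0$, which CCA include as a special case of their Theorem 2. There, the optimal price of a sample-based problem with slope $-\beta<0$ is the projection of $1/\beta$ onto $\mathcal P$. This is $(p^h)^2$-Lipschitz in $\beta$ and independent of the other data. Every inventory level is optimal, so a constant one may be selected. Thus even the full list of assumptions does not give the rate for every $v$.

## Appendix B: Analyses for the Additive Demand Model

Let demand be $\tilde D_t=D_t=\lambda(p_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. with mean zero and take values in a bounded interval $J$. We take demand to be nonnegative at every price in $\mathcal P$. This is implicit in CCA's benchmark, which must be able to return to $y^*$ in every period. Redefine
$$g(p,y,s)=ps-h(y-s)^+-b(s-y)^+,\qquad \Phi(q)=\frac q2+\frac{\lambda(q)}{2|\lambda'(q)|},$$
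and let $\bar z$ minimize $L(z)=h\mathbb E(z-\epsilon)^++b\mathbb E(\epsilon-z)^+$. All other definitions are unchanged, except that no logarithms are taken. Since the $\eta_t$ sum to zero, the resulting algorithm is CCA's additive version of DDA.

**Assumption A′.** The function $\lambda$ is positive and has a bounded second derivative on $\mathcal P$, with $\lambda'<0$ and $|\lambda\lambda''|<2(\lambda')^2$. For all $p,q\in\mathcal P$, we have $\Phi(q)\in\mathcal P$ and $\lambda_q(p)+\bar z\in\mathcal Y$.

This follows from conditions (ii), (iv), (v) and (viii) of CCA's Assumption 1′.

**Theorem B1.** *Theorems 1 and 2 hold for additive demand, with Assumption A′ in place of Assumption A.*

*Proof.* Section 4 uses the multiplicative form only in Lemma 1 and in the bound on inventory carried over.

For Lemma 1, we now have $|\Phi'|=|\lambda\lambda''|/(2(\lambda')^2)<1$ and $Q_q(p)=p\lambda_q(p)-L(\bar z)$. Hence
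$$Q_q'(p)=2|\lambda'(q)|\big(\Phi(q)-p\big),\qquad Q'(p)=2|\lambda'(p)|\big(\Phi(p)-p\big),$$
and the same proof applies.

For the inventory, $\tilde D_t$ is at least $Z_t=\lambda(p^h)+\epsilon_t$. The $Z_t$ are i.i.d. and nonnegative with positive mean, so $\tau=\mathbb Ee^{-Z_1}<1$. By the equality in (8), period $k+1$ of a block can be off target only if the first $k$ values of $Z_t$ in that block sum to less than $y^h-y^l$. By Markov's inequality, this has probability at most $e^{y^h-y^l}\tau^k$.

Summing over $k$ bounds the expected number of off-target periods per block, which gives (9). Taking $k=I_i-1$ and applying the Borel–Cantelli lemma shows that, almost surely, all but finitely many blocks end on target. This is what the proof of Theorem 1 requires. ∎
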